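\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\var}{\textup{Var}}
\newcommand{\Dcon}{\stackrel{D}{\rightarrow}}
\newcommand{\Pcon}{\stackrel{P}{\rightarrow}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The smallest attainable size of the unadjusted Wald test in covariate-adaptive randomized trials with generalized linear models and many covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the randomization covariates are left out of a generalized linear model, the null distribution of the Wald test for treatment effect depends on how well the design balances the conditional mean. Stratification removes this imbalance if the covariates are few. We ask how much of it any design can remove if they are many. For $p$ independent discrete covariates and $n=p^{\kappa+o(1)}$ patients, we show that the interactions of order above $\kappa$, which the inverse link creates out of main effects, cannot be balanced. For randomly drawn coefficients they add an independent normal error to the statistic, even if the design sees all patients in advance. When $\kappa$ is not an integer, a sequential minimization over $\lfloor\kappa\rfloor$-way margins attains this bound. We thereby obtain the minimax size for Poisson regression in closed form, and prove that the test can be made valid by design if and only if $\log p=o(\log n)$. For logistic regression with unrestricted coefficients we find the order of the minimax imbalance, and show that dependence among the covariates can eliminate the entire worst-case gain from balancing.
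\end{abstract}

\section{Introduction}

Many trials balance prognostic factors by stratification or minimization \cite{PS,HH} and then compare the arms without adjusting for those factors. For generalized linear models, Gail \cite{Gail} examined this practice under perfect balance. Li et al.\ \cite{Li} derived the null distribution of the unadjusted Wald statistic for a wide class of adaptive designs, and Zhai and Hu \cite{ZH} extended their theory to several arms. In that theory the design enters through one number, $\sigma_h^2$, the limiting variance of
\[
n^{-1/2}\sum_{i=1}^n(2T_i-1)h(\mu+\beta x_i),
\]
where $T_i$ is the treatment indicator and $h$ the inverse link. Stratified designs have $\sigma_h^2=0$. For Poisson regression this makes the test valid, while any positive value inflates the Type I error.

These results keep the number $p$ of covariates fixed. However, there are at least $2^p$ strata, so stratification soon becomes ineffective. It is natural to ask how small $\sigma_h^2$, and with it the size of the test, can then be made by the best possible design. Two simple counts suggest very different answers. The model has only $O(p)$ parameters, so $n\gg p$ might suffice. Under the log link, on the other hand, the possible mean functions span all functions of the stratum, so $n\gg2^p$ might be needed. Neither count turns out to be right.

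The closest work concerns the variance of the difference in means. Kallus \cite{Kallus} and Harshaw et al.\ \cite{Harshaw} bounded it for optimized designs. Cytrynbaum \cite{Cyt} proved that no design is uniformly efficient over smooth nonparametric classes unless $p=o(\log n)$. He also gave designs that balance additive and bivariate models when $p=o(n)$ and $p=o(\sqrt n)$, up to logarithms. For the sequential procedures of Ma et al.\ \cite{Ma} and Zhang \cite{Zhang}, Tao and Zhang \cite{TZ} determined the order of the imbalance of a growing number of features, and obtained normal limits with fewer than $\sqrt n$ features. These results do not determine the best design for a generalized linear model. A lower bound over a nonparametric class need not hold for a parametric subfamily. Moreover, a lower bound on a variance does not bound a rejection probability, because the imbalance under an arbitrary design need not be normal.

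In this paper we bound the distribution of the Wald statistic under all designs at once, and construct a sequential design that attains the bound. If $n=p^{\kappa+o(1)}$ with $k<\kappa<k+1$, the smallest worst-case size of the nominal level $\alpha$ Poisson test converges to
\[
2\Phi\Bigg(-c_\alpha\bigg[1+\lambda\sum_{j>k}\frac{\{\log(1+\omega)\}^j}{j!}\bigg]^{-1/2}\Bigg),
\qquad c_\alpha=\Phi^{-1}(1-\alpha/2).
\]
Here $\lambda$ bounds the mean count and $\omega$ bounds the squared coefficient of variation of the patients' rates. Steps at integer powers of $p$ are familiar from the prediction error of kernel regression \cite{GMMM}. Our main contribution is to show that they govern the law of the test statistic for every rule of assigning treatments from covariates.

Section 2 sets up the problem and gives the bound, the design and the threshold for $p$. Section 3 treats four standard models, and Section 4 considers dependent covariates. Section 5 evaluates the formulas numerically, and Section 6 discusses what remains open. All proofs are in the Appendix.

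\section{Wald Test under Generalized Linear Models with Many Covariates}

\subsection{Framework and Notations}

The profiles $x_1,\dots,x_n$ of $n\ge3$ patients are independent copies of $X=(X_1,\dots,X_p)$. The number $p$, the law of $X$ and the parameters may vary with $n$. We work under the null hypothesis of no treatment effect. The linear predictor and the conditional mean are
\[
\eta(X)=\mu+\sum_{j=1}^p\beta_j(X_j),\qquad \nu(X)=h\{\eta(X)\},
\]
where $\beta_j$ assigns a coefficient to each level of $X_j$ and $\Ex\beta_j(X_j)=0$. Given all profiles and assignments, the responses $y_i$ are independent and follow a fixed exponential family, with mean $\nu(x_i)$ and variance $\phi V\{\nu(x_i)\}$. The dispersion $\phi$ is known. Fix $q\in(0,1/2]$. We use two conditions.

\medskip\noindent\textbf{Condition (C1).} The covariates $X_1,\dots,X_p$ are independent. Each has at least two levels, and every level has probability at least $q$.

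\smallskip\noindent\textbf{Condition (C2).} The function $h$ is continuously differentiable on $\mathbb R$ with $h'>0$, the function $V$ is positive and continuous on $h(\mathbb R)$, and $h'(t)+\Ex[Y^4\mid\eta=t]\le Ce^{C|t|}$ for some $C$.
\medskip

Condition (C2) covers linear, logistic, probit and Poisson regression, and the exponential model with log link. A parameter sequence is \emph{bounded} if $|\mu|+\var\,\eta(X)=O(1)$. It is \emph{regular} if $\Ex Y$ stays in a compact subset of $h(\mathbb R)$, $\Ex Y^4=O(1)$, and $\Ex[\var(Y|X)]$ is bounded away from zero. Bounded sequences are regular (Lemma \ref{lem:anova}).

Put $\epsilon_i=2T_i-1$ and $D_n=\sum_i\epsilon_i$. A \emph{design} specifies, for each $n$, a conditional law of $(T_1,\dots,T_n)$ given $(x_1,\dots,x_n)$. It need not be sequential or computable. It may depend on $h$ and on the law of $X$, but not on the unknown coefficients. We call it \emph{balanced} if $D_n=o_P(n)$, which includes complete randomization. For a function $f$ of the profile, write $\|f\|^2=\Ex f(X)^2$ and
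\[
\sigma_n^2(f)=\frac1n\Ex\Big\{\sum_{i=1}^n\epsilon_if(x_i)\Big\}^2 .
\]
Thus $\sigma_n^2(\nu)$ is the finite-sample counterpart of $\sigma_h^2$.

Under (C1), $f$ has an orthogonal analysis-of-variance decomposition $f=\sum_{A\subseteq\{1,\dots,p\}}f_A$ \cite[Chapter 8]{OD}. Let
\[
W_j(f)=\sum_{|A|=j}\|f_A\|^2,\qquad W_{>k}(f)=\sum_{j>k}W_j(f).
\]
Although $\eta$ has only main effects, $\nu$ generally has interactions of every order.

\subsection{Working Model and Wald Test}

The analysis fits $\Ex[Y|T]=h(\mu+\delta T)$. Let $n_t$ and $\bar y_t$ be the size and the mean response of arm $t\in\{0,1\}$. The Wald statistic for $\delta=0$ is
\[
S=\frac{h^{-1}(\bar y_1)-h^{-1}(\bar y_0)}{\widehat{\rm se}},\qquad
\widehat{\rm se}^{\,2}=\sum_{t=0}^1\frac{\phi V(\bar y_t)}{n_t\,[h'\{h^{-1}(\bar y_t)\}]^2},
\]
with any convention when this is undefined. The test rejects if $|S|>c_\alpha$. For fixed $p$ and stratified randomization, Li et al.\ \cite{Li} proved that
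\begin{equation}\label{eq:strat}
\bigg\{\frac{\Ex[\var(Y|X)]}{\phi V(\Ex Y)}\bigg\}^{-1/2}S\Dcon N(0,1).
\end{equation}

\subsection{Main Results}

Let $z_j(X_j)$ be the indicator of the first level of $X_j$, standardized to mean zero and variance one. Fix $\mu$ and $\tau>0$, and take
\begin{equation}\label{eq:prior}
\beta_j=\tau p^{-1/2}G_jz_j,
\end{equation}
where $G_1,G_2,\dots$ are independent standard normal variables, independent of the profiles and assignments. Let $Z$ be standard normal and $H_j$ the orthonormal Hermite polynomials. Define
\[
h_j=\Ex[h(\mu+\tau Z)H_j(Z)],\qquad \bar v=\Ex[\phi V\{h(\mu+\tau Z)\}],\qquad
s_k^2=\frac{\bar v+\sum_{j>k}h_j^2}{\phi V(h_0)}.
\]

\begin{theorem}\label{thm:lower}
Assume (C1) and (C2). Suppose that $\log n/\log p\to\kappa\in(0,\infty)$, and let $k=\lfloor\kappa\rfloor$. If the coefficients are drawn by \eqref{eq:prior}, then for every balanced design and every $c>0$,
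\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}P(|S|>c)\ge2\Phi(-c/s_k).
\end{equation}
\end{theorem}

\begin{remark}
The probability in \eqref{eq:lower} is an average over coefficients, so every design does at least this badly at some fixed coefficients. The proof conditions on the assignments. Whichever assignments are chosen, either $|S|$ diverges or the high-order interactions contribute a normal term that is asymptotically independent of the rest of $S$. A design therefore cannot lower the size by trading a rare large imbalance for a usually small one.
\end{remark}

We next describe a design that attains \eqref{eq:lower}. For $0\le k\le p$, let $\Lambda_i$ be the average of the current imbalances on the $\binom pk$ $k$-way margins to which patient $i$ belongs. If patients $l$ and $i$ agree on $m_{li}$ covariates, then
\[
\Lambda_i=\binom pk^{-1}\sum_{l<i}\epsilon_l\binom{m_{li}}k,
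\]
so the margins need not be listed. Write $[t]$ for $t$ truncated to $[-1,1]$. \emph{Minimization of order $k$}, denoted by $M_k$, sets $T_i=1$ with probability
\[
\frac{1-[\gamma\Lambda_i]}2,\qquad\gamma=\frac1{10\log n}.
\]
Order 1 uses the imbalance measure of Pocock and Simon, and order $p$ is a stratified biased coin. The rule is the self-balancing walk of Alweiss et al.\ \cite{ALS} applied to the indicators of the margins; related linear rules appear in \cite{DM,Arbour,Zhang}. It uses neither $h$ nor the law of $X$. Put $N_k=\binom pkq^{-k}$.

\begin{theorem}\label{thm:upper}
Assume (C1). Under $M_k$, every function $f$ satisfies
\begin{equation}\label{eq:finite}
\big|\sigma_n(f)-W_{>k}(f)^{1/2}\big|\le C\|f\|\Big(\frac{N_k\log n}n\Big)^{1/2},
\end{equation}
where $C$ is an absolute constant. Suppose also that (C2) holds and $N_k\log n=o(n)$, where $k$ may vary with $n$. Then $M_k$ is balanced and, along every regular parameter sequence,
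\begin{equation}\label{eq:clt}
\bigg\{\frac{\Ex[\var(Y|X)]+W_{>k}(\nu)}{\phi V(\Ex Y)}\bigg\}^{-1/2}S\Dcon N(0,1).
\end{equation}
In the setting of Theorem \ref{thm:lower} with $\kappa$ not an integer, $M_k$ has $P(|S|>c)\to2\Phi(-c/s_k)$.
\end{theorem}

The two theorems determine when some design can take the place of stratification.

\begin{theorem}\label{thm:threshold}
Assume (C1) and (C2), and suppose that $h$ is not a polynomial. There is a balanced design under which \eqref{eq:strat} holds along every bounded parameter sequence if and only if $\log p=o(\log n)$. In that case one may use $M_k$ with
\begin{equation}\label{eq:k}
k=\min\Big\{p,\Big\lfloor\frac{\log n}{2\log(p/q)}\Big\rfloor\Big\}.
\end{equation}
\end{theorem}

Thus $p$ may be any power of $\log n$, even when no two patients share a stratum, but it may not be any positive power of $n$.

The coefficients \eqref{eq:prior} are all small. The next result shows that the obstruction is also present for other coefficient vectors, including sparse ones.

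\begin{proposition}\label{prop:orbit}
Let $X$ be uniform on $\{-1,1\}^p$, assume (C2), and let $\kappa$ and $k$ be as in Theorem \ref{thm:lower}. For any design and any bounded parameter sequence, the average of $\sigma_n^2(\nu)$ over all permutations and sign changes of the coefficients is at least $W_{>k}(\nu)-o(1)$.
\end{proposition}

\section{Optimal Designs for Some Commonly Used Models}

\subsection{Poisson Regression}

Here $h(t)=e^t$, and \eqref{eq:strat} says that $S$ is asymptotically standard normal. By Theorem \ref{thm:threshold}, a design can guarantee this exactly when $\log p=o(\log n)$. Beyond that range we can compute the unavoidable inflation. For $\lambda,\omega>0$, let $\Theta_n$ consist of all parameters with
\[
\lambda/2\le\Ex Y\le\lambda,\qquad \var\,\nu(X)\le\omega(\Ex Y)^2,
\]
and put $R_k=\sum_{j>k}\{\log(1+\omega)\}^j/j!$.

\begin{theorem}\label{thm:poisson}
Assume (C1), and suppose that $\log n/\log p\to\kappa\in(k,k+1)$ for an integer $k\ge0$. For Poisson regression, every balanced design satisfies
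\[
\liminf_{n\to\infty}\sup_{\Theta_n}P(|S|>c_\alpha)\ge2\Phi\Big(-\frac{c_\alpha}{\sqrt{1+\lambda R_k}}\Big).
\]
Under $M_k$ the supremum converges to the right-hand side. For the exponential model with log link, both statements hold with $1+\omega+R_k$ in place of $1+\lambda R_k$.
\end{theorem}

Since $R_0=\omega$, the first step is the size under complete randomization. The later steps decrease to $\alpha$ without reaching it.

\subsection{Logistic Regression}

Because the mean is bounded, no restriction on the coefficients is needed. Define the minimax imbalance
\[
\mathcal R_n=\inf_{\text{designs}}\ \sup_{\mu,\beta}\ \sigma_n^2(\nu),\qquad h(t)=\frac{e^t}{1+e^t}.
\]
We have $n^{-1}\Ex(\sum_i\epsilon_iy_i)^2=\Ex[\var(Y|X)]+\sigma_n^2(\nu)$. Hence $\mathcal R_n$ measures a loss of precision that remains after the standard error has been corrected, as in the adjusted test of Li et al.\ \cite{Li}. Splitting the patients into halves at random gives a worst case of at most $1/4+1/n$.

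\begin{theorem}\label{thm:logistic}
Assume (C1). There are constants $c,C>0$, depending only on $q$, such that for $C\log n\le p\le n$,
\[
c\sqrt{\frac{\log(p/\log n)}{\log n}}\le\mathcal R_n\le C\sqrt{\frac{\log(p/\log n)}{\log n}}.
\]
The upper bound is achieved by minimization of a suitable order.
\end{theorem}

For $p\le\log n/\{2\log(1/q)\}$, inequality \eqref{eq:finite} with $k=p$ gives $\mathcal R_n=O(n^{-1/2}\log n)$. The best rate therefore changes from polynomial to logarithmic while $p$ changes by only a constant factor.

\subsection{Linear Regression}

With the identity link, $W_{>1}(\nu)=0$. By Theorem \ref{thm:upper}, $M_1$ gives a valid test whenever $p\log n=o(n)$. By Theorem \ref{thm:lower}, no design improves on complete randomization for the coefficients \eqref{eq:prior} when $\kappa<1$. There is a single step in this model, so the stricter threshold of Theorem \ref{thm:threshold} is caused by the link.

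\subsection{Exponential Model}

With the log link, the term $\omega$ in Theorem \ref{thm:poisson} comes from the convexity of the variance function and is present even under stratification. A design can affect only the term $R_k$, so none makes the test valid. The canonical link restricts the range of the linear predictor and is not covered by (C2).

\section{General Results with Dependent Covariates}

Without independence, the positive half of Theorem \ref{thm:threshold} survives if the linear predictor has light tails. For unrestricted logistic coefficients the situation changes completely.

\begin{theorem}\label{thm:dependent}
(i) Let the covariates have any joint law, with at most $1/q$ levels each. Assume (C2) and $\log p=o(\log n)$. Suppose that $|\mu|\le B$, $|\beta_j|\le B$ for all $j$, and $\Ex\exp\{\eta(X)^2/B\}\le2$, for a constant $B$. Then under $M_k$, with $k$ as in \eqref{eq:k}, we have $\sigma_n(\nu)\to0$ and \eqref{eq:strat} holds.

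(ii) There exist $p=\exp\{(\log n)^{1/2+o(1)}\}$ pairwise independent covariates, each uniform on $\{-1,1\}$, for which $\mathcal R_n\to1/4$.
\end{theorem}

For the covariates in (ii), no design is better in the worst case than one that ignores them. The same number of mutually independent covariates would give $\mathcal R_n\to0$, by Theorem \ref{thm:logistic}.

\section{Numerical Illustration}

Table \ref{tab:size} evaluates Theorem \ref{thm:poisson} for $\lambda=4$ and $\omega=1$. The entries are limits computed from the formula; they are not simulation results. When $n$ lies between $p$ and $p^2$, all one-way margins can be balanced. Even so, no design keeps the worst-case size of the Poisson test below about 19\%.

\begin{table}[ht]
\centering
\caption{Limiting minimax size in \% of the unadjusted Wald test at nominal level 5\%.}\label{tab:size}
\medskip
\begin{tabular}{ccccc}
Range of $\kappa$ & Optimal design & $R_k$ & Poisson & Exponential\\
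\hline\hline
$(0,1)$ & $M_0$ & 1.0000 & 38.1 & 25.8\\
$(1,2)$ & $M_1$ & 0.3069 & 18.9 & 19.7\\
$(2,3)$ & $M_2$ & 0.0666 & 8.2 & 17.3\\
$(3,4)$ & $M_3$ & 0.0111 & 5.5 & 16.7\\
$(4,5)$ & $M_4$ & 0.0015 & 5.1 & 16.6\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

We have determined how far randomization can compensate for omitting covariates from a generalized linear model. With $n=p^{\kappa+o(1)}$ patients, a design can remove the interactions of the mean of order below $\kappa$ and cannot remove those of order above $\kappa$. For noninteger $\kappa$, seeing all patients in advance gives no asymptotic advantage over sequential minimization of the right order.

Some questions remain. At an integer $\kappa$, our results in general only place the optimum between the two adjacent steps. For dependent covariates and unrestricted logistic coefficients, we do not know the largest $p$ for which $\mathcal R_n\to0$ under every covariate law. Finally, the lower bounds concern designs that use covariates alone. Designs that learn a balancing score from responses \cite{ZMX}, and analyses that adjust for the covariates, are not subject to them.

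\appendix
\section*{Appendix: Proofs}

The letter $C$ denotes constants that do not depend on $n$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the operator norm of a matrix. The following published results are used.

\begin{enumerate}
\item[(F1)] If $v_i$ are independent random vectors of dimension at most $n$, then $\Ex\|\sum v_iv_i^\top\|\le2\|\sum\Ex v_iv_i^\top\|+C\log n\,\Ex\max_i|v_i|^2$ \cite[Theorem 5.1]{Tropp}.
\item[(F2)] Let $Q$ be a multilinear polynomial of degree $r$ in independent variables of mean zero and variance one, bounded by $1/q$. Then $(\Ex|Q|^m)^{1/m}\le C_{m,r,q}(\Ex Q^2)^{1/2}$ for $m\ge2$ \cite[Chapter 10]{OD}.
\item[(F3)] A nonzero polynomial $Q$ of degree at most $J$ in a standard normal vector satisfies $P\{|Q|\le t(\Ex Q^2)^{1/2}\}\le CJt^{1/J}$ \cite{CW}.
\item[(F4)] Let $G$ be standard normal in $\mathbb R^p$. Let $I_j$ be the linear isometry from symmetric tensors of order $j$ into $L_2$ with $I_j(v^{\otimes j})=H_j(G\cdot v)$ for $|v|=1$. Its ranges for different $j$ are orthogonal. For smooth $g$ with polynomially bounded derivatives, $j\Ex[I_j(\cA)g]=\Ex[\nabla I_j(\cA)\cdot\nabla g]$. Moreover,
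\[
\nabla I_j(\cA)\cdot\nabla I_l(\cB)=\sum_{r=1}^{\min(j,l)}C_{jlr}\,I_{j+l-2r}\{\mathrm{sym}(\cA\otimes_r\cB)\}.
\]
Here $\otimes_r$ contracts $r$ indices, $\mathrm{sym}$ is symmetrization, the constants depend only on their subscripts, and $C_{jjj}=j$ \cite[Chapters 2 and 6]{NP}.
\end{enumerate}

We begin with four lemmas. Put $\bar\epsilon=D_n/n$ and
\[
U=\sqrt{n_0n_1/n}\,(\bar y_1-\bar y_0)=\sum_ia_iy_i,\qquad a_i=\frac{\epsilon_i-\bar\epsilon}{\sqrt{n(1-\bar\epsilon^2)}}.
\]
Then $\sum a_i=0$ and $\sum a_i^2=1$. If $|D_n|\le n/2$, then $a_i^2\le3/n$.

\begin{lemma}\label{lem:reduce}
Suppose that $\lambda_n$ stays in a compact subset of $h(\mathbb R)$ and that $\bar y_t-\lambda_n\Pcon0$ for $t=0,1$. Then $S=\{1+o_P(1)\}U/\sqrt{\phi V(\lambda_n)}$.
\end{lemma}

\begin{proof}
Let $d_n=h'\{h^{-1}(\lambda_n)\}$. By the mean value theorem, the numerator of $S$ is $\{1+o_P(1)\}(\bar y_1-\bar y_0)/d_n$. By continuity, $\widehat{\rm se}^{\,2}=\{1+o_P(1)\}(n_0^{-1}+n_1^{-1})\phi V(\lambda_n)/d_n^2$. Tightness of $U$ is not required.
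\end{proof}

\begin{lemma}\label{lem:anova}
Assume (C1) and (C2).
\begin{enumerate}
\item[(a)] A bounded parameter sequence is regular, and $W_{>k}(\nu)\le C/(k+1)$ for all $k$.
\item[(b)] Suppose that $\mu$ is fixed, $\var\,\eta\to\tau^2$ and $\max_j\|\beta_j\|\to0$. Then $\Ex Y\to h_0$, $\Ex[\var(Y|X)]\to\bar v$, and $W_{>k}(\nu)\to\sum_{j>k}h_j^2$ for each $k$. The coefficients \eqref{eq:prior} satisfy these hypotheses almost surely as $p\to\infty$.
\item[(c)] If $0\le h\le1$, then $W_{>k}(\nu)\le(k+1)^{-1/2}$ for all parameters.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\beta_j^2\le\|\beta_j\|^2/q$, Hoeffding's lemma gives $\Ex e^{t(\eta-\mu)}\le\exp\{t^2\var\,\eta/(2q)\}$. Thus $\eta$ is tight, and functions of $\eta$ with exponential growth are uniformly integrable. In particular $\Ex Y^4=O(1)$. If $\eta$ converges in law along a subsequence, then $\Ex Y$ tends to a point of the open interval $h(\mathbb R)$ and $\Ex[\var(Y|X)]$ tends to a positive number. This proves regularity. Let $X^{(j)}$ be $X$ with coordinate $j$ resampled. The bound on $h'$ gives
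\[
\sum_jjW_j(\nu)=\frac12\sum_{j=1}^p\Ex\{\nu(X)-\nu(X^{(j)})\}^2\le C\sum_{j=1}^p\|\beta_j\|^2\le C .
\]

(b) Let $X^\rho$ keep each coordinate of $X$ with probability $\rho$ and resample it otherwise. Then
\begin{equation}\label{eq:noise}
\Ex[\nu(X)\nu(X^\rho)]=\sum_j\rho^jW_j(\nu).
\end{equation}
By Lindeberg's theorem, $(\eta(X),\eta(X^\rho))$ is asymptotically normal with means $\mu$, variances $\tau^2$ and correlation $\rho$. Uniform integrability gives the first two limits. It also shows that \eqref{eq:noise} tends to $\sum_j\rho^jh_j^2$ for every $\rho\in[0,1]$. The continuity theorem for generating functions gives $W_j(\nu)\to h_j^2$, and the case $\rho=1$ gives convergence of the tails. Finally, $p^{-1}\sum_{j\le p}G_j^2\to1$ and $p^{-1}\max_{j\le p}G_j^2\to0$ almost surely.

(c) This is the argument of Peres \cite{Peres}, in the form for product spaces of Blais et al.\ \cite{BOW}. Assign the covariates independently and uniformly to $m=k+1$ blocks, and let $X'$ be an independent copy of $X$. For $s$ uniform on $\{-1,1\}^m$, let $g(s)$ be the value of $\nu$ at the profile that uses $X$ on the blocks with $s_b=1$ and $X'$ on the others. Given the blocks, $X$ and $X'$, the function $g$ is monotone in each $s_b$. Writing $s^b$ for $s$ with coordinate $b$ reversed, Bessel's inequality gives
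\[
\sum_b\Ex_s|g(s)-g(s^b)|=2\sum_b|\Ex_s[g(s)s_b]|\le2\sqrt{m\var_s\,g}\le\sqrt m .
\]
Unconditionally, each summand on the left has mean $\Ex|\nu(X)-\nu(X^\rho)|$ with $\rho=1-1/m$. By \eqref{eq:noise},
\[
2(1-e^{-1})W_{>k}(\nu)\le\Ex\{\nu(X)-\nu(X^\rho)\}^2\le m^{-1/2}.\qedhere
\]
\end{proof}

Let $u_i=p^{-1/2}(z_1(x_{i,1}),\dots,z_p(x_{i,p}))$ and $\rho_{il}=u_i\cdot u_l/(|u_i||u_l|)$. Note that $q\le z_j^2\le1/q$. Under \eqref{eq:prior}, $\eta(x_i)=\mu+\tau G\cdot u_i$. For a tensor $\cA$, let $\cA^\circ$ be obtained by setting to zero every entry with a repeated index. Define the $n\times n$ Gram matrices
\[
Q_r(i,l)=\big\langle(u_i^{\otimes r})^\circ,(u_l^{\otimes r})^\circ\big\rangle=r!\sum_{|A|=r}\prod_{j\in A}u_{ij}u_{lj}.
\]
Estimates like the following are known for spherical harmonics \cite{GMMM}. The proof follows the decoupling method in \cite{Versh}.

\begin{lemma}\label{lem:gram}
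Assume (C1) and $\log n/\log p\to\kappa\in(0,\infty)$. With probability tending to one,
\begin{equation}\label{eq:orth}
\max_i\big||u_i|^2-1\big|\le p^{-1/3},\qquad\max_{i\ne l}|u_i\cdot u_l|\le p^{-1/3}.
\end{equation}
For all fixed integers $j>\kappa$ and $1\le r<j$,
\begin{equation}\label{eq:gram}
\|Q_j-I\|\Pcon0,\qquad n^{-1}\|Q_r\|\,\|Q_{j-r}\|\Pcon0 .
\end{equation}
The first convergence holds for every integer $j>\kappa$, and also in mean.
\end{lemma}

\begin{proof}
Hoeffding's inequality and a union bound give \eqref{eq:orth}. Fix any $r\ge1$ and put $\theta=r!p^{-r}$. Since $0\le|u_i|^{2r}-Q_r(i,i)\le C/p$ and $|u_i|^2\le1/q$, we have $\Ex\max_i|Q_r(i,i)-1|\to0$. For $i\ne l$ we have $\Ex Q_r(i,l)^2\le\theta$. Applying (F2) with arbitrarily large $m$ gives $\Ex\max_{i\ne l}Q_r(i,l)^2\le p^{o(1)}\theta$.

Let $\Delta$ be the expected norm of the off-diagonal part of $Q_r$. That part is four times the average, over subsets $\mathcal I$ of the patients, of the matrix that retains only the block $\mathcal I\times\mathcal I^c$. Given the profiles in $\mathcal I^c$, the rows of this block are independent. The second moment matrix of each row is $\theta$ times the block $\mathcal I^c\times\mathcal I^c$ of $Q_r$. Jensen's inequality and (F1) give
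\[
\Delta^2\le16\big\{2n\theta(C+\Delta)+p^{o(1)}n\theta\big\},
\quad\text{so that}\quad \Delta\le32n\theta+p^{o(1)}\sqrt{n\theta}.
\]
Taking $r=j$ proves $\Ex\|Q_j-I\|\to0$. In general $\Ex\|Q_r\|\le p^{o(1)}(1+n/p^r)$. Hence the second quantity in \eqref{eq:gram} is $O_P\{p^{o(1)}(n^{-1}+p^{-1}+np^{-j})\}=o_P(1)$.
\end{proof}

Let $\psi(x)$ be the vector of indicators of all $k$-way margins, multiplied by $\binom pk^{-1/2}$. Then $|\psi(x)|=1$ and $\Lambda_i=\sum_{l<i}\epsilon_l\psi(x_l)\cdot\psi(x_i)$. The next lemma is a version of the sub-Gaussian bounds for the self-balancing walk \cite{ALS,DM}.

\begin{lemma}\label{lem:walk}
Under $M_k$ and any covariate law, $P(\max_i|\gamma\Lambda_i|>1\mid x_1,\dots,x_n)\le2n^{-4}$. For any function $f$ and any vector $w$,
\begin{equation}\label{eq:ridge}
\sigma_n(f)\le2\|f-w\cdot\psi\|+\frac{|w|}{\sqrt{\gamma n}}+\frac{\|f\|}n .
\end{equation}
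\end{lemma}

\begin{proof}
Condition on the profiles. Let $\Psi$ have rows $\psi(x_i)$, let $L$ be the strictly lower triangular part of $\Psi\Psi^\top$, and let $\Gamma=I+\gamma L$. Then
\[
\Gamma^\top\Gamma=(1-\gamma)I+\gamma\Psi\Psi^\top+\gamma^2L^\top L .
\]
Therefore $\|\Gamma^{-1}\|\le2$ and $\|\Psi^\top\Gamma^{-1}\|^2\le1/\gamma$. The same bounds hold for any initial segment of the patients.

The variables $m_i=\epsilon_i+[\gamma\Lambda_i]$ are martingale differences, each with conditional range at most 2. For a fixed vector $t$, the sum $t\cdot m$ thus has variance at most $|t|^2$, and $P(|t\cdot m|>s)\le2\exp\{-s^2/(2|t|^2)\}$. Put $e=\Gamma^{-1}m$. Equivalently, $e_i=m_i-\gamma\tilde\Lambda_i$ with $\tilde\Lambda_i=\sum_{l<i}e_l\psi(x_l)\cdot\psi(x_i)$. The norm bound for the first $i-1$ patients gives
\[
P(|\gamma\tilde\Lambda_i|>1)\le2e^{-1/(2\gamma)}=2n^{-5}.
\]
Outside the union of these events, induction shows that $e_i=\epsilon_i$ and $\tilde\Lambda_i=\Lambda_i$ for all $i$. This proves the first claim.

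Now split $f$ into $f-w\cdot\psi$ and $w\cdot\psi$. The two norm bounds show that the unconditional $L_2$ norm of $\sum e_if(x_i)$ is at most $2\sqrt n\|f-w\cdot\psi\|+|w|/\sqrt\gamma$. The exceptional event contributes at most $(2n^{-4})^{1/2}n\|f\|$ to the $L_2$ norm of $\sum\epsilon_if(x_i)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
By Lemma \ref{lem:gram} and a diagonal argument, there are events of probability tending to one on which $|D_n|\le n/2$, \eqref{eq:orth} holds, and each convergence in \eqref{eq:gram} is uniform. These events involve only profiles and assignments, which are independent of $G$. It suffices to prove \eqref{eq:lower} for an arbitrary deterministic sequence of profiles and assignments taken from these events. Only $G$ and the responses are then random.

\emph{Step 1: reduction to $U$.} Let $f$ be continuous with at most exponential growth. The variables $f(\mu+\tau G\cdot u_i)$ have bounded variances, and their means tend uniformly to $\Ex f(\mu+\tau Z)$. By the Hermite expansion, their covariances are at most $C|\rho_{il}|\le Cp^{-1/3}$ in absolute value. Hence their averages with weights $O(1/n)$ converge in probability. It follows that $\bar y_t\Pcon h_0$ and $\sum a_i^2\phi V\{\nu(x_i)\}\Pcon\bar v$. By Lemma \ref{lem:reduce}, it is enough to show that for every $c>0$,
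\begin{equation}\label{eq:goal}
\limsup P(|U|\le c)\le P\Big\{\Big(\bar v+\sum_{j>k}h_j^2\Big)^{1/2}|Z|\le c\Big\}.
\end{equation}
Write $U=F+\xi$, where $F=\sum a_i\nu(x_i)$ is a function of $G$. Since $\sum a_i^4\Ex\{y_i-\nu(x_i)\}^4=O(1/n)$, Lyapunov's theorem gives
\begin{equation}\label{eq:xi}
\Ex[e^{\mathrm it\xi}\mid G]\Pcon e^{-t^2\bar v/2}.
\end{equation}

\emph{Step 2: truncation.} Let $h_j(s)=\Ex[h(\mu+\tau sZ)H_j(Z)]$. The map $s\mapsto h(\mu+\tau sZ)$ is continuous in $L_2$, so $\max_i\sum_j\{h_j(|u_i|)-h_j\}^2\to0$. We have
\[
F=\sum_{j\ge0}I_j(\cA_j),\qquad\cA_j=\sum_ib_{ij}u_i^{\otimes j},\qquad b_{ij}=a_ih_j(|u_i|)|u_i|^{-j}.
\]
For fixed $j$, the vector $b_j=(b_{ij})_i$ satisfies $|b_j|^2\to h_j^2$ and $\max_ib_{ij}^2=O(1/n)$.

Fix $J\ge3(k+1)$ and put $F_J=\sum_{j\le J}I_j(\cA_j)$. For large $n$ and all $j>J$, the matrix with entries $\rho_{il}^j$ has norm at most $1+n(2p^{-1/3})^{3k+3}\le2$. Hence
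\begin{equation}\label{eq:tail}
\Ex(F-F_J)^2\le2\sum_{j>J}h_j^2+o(1).
\end{equation}

Pass to a subsequence that realizes the limit superior in \eqref{eq:goal} and along which $\Ex F^2$ either diverges or is bounded. In the first case $\Ex F_J^2\to\infty$, so $|F_J|\Pcon\infty$ by (F3). As $F-F_J$ and $\xi$ are tight, \eqref{eq:goal} follows. From now on $\Ex F^2=O(1)$, so that $|\cA_l^\circ|\le|\cA_l|=O(1)$ for every $l$.

\emph{Step 3: contractions.} Let $j>k$ and $1\le r<j$, and view $\cA_j^\circ$ as a $p^r\times p^{j-r}$ matrix. It is obtained from
\[
\sum_ib_{ij}\,(u_i^{\otimes r})^\circ\,\{(u_i^{\otimes(j-r)})^\circ\}^\top
\]
by deleting the entries whose row and column tuples share an index. The displayed matrix has norm at most $\max_i|b_{ij}|\,(\|Q_r\|\|Q_{j-r}\|)^{1/2}$, which tends to zero by \eqref{eq:gram}. The deletion multiplies the norm by at most $2^j$. To see this, take a uniformly random set $\Omega\subseteq\{1,\dots,p\}$, retain the rows with all indices in $\Omega$ and the columns with all indices outside $\Omega$, and average. The result is $2^{-j}\cA_j^\circ$. Consequently,
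\begin{equation}\label{eq:contr}
|\cA_j^\circ\otimes_r\cB|=o(1)|\cB|\quad\text{uniformly in }\cB,\qquad j>k,\ 1\le r<j .
\end{equation}

It remains to treat contractions over all $j$ indices. Let $l>j>k$. Then $|\cA_j^\circ\otimes_j\cA_l^\circ|\to0$, by \eqref{eq:contr} applied to $\cA_l^\circ$. Also,
\[
\cA_j^\circ\otimes_j\cA_l=\sum_ib_{il}\,(Q_jb_j)_i\,u_i^{\otimes(l-j)}.
\]
By \eqref{eq:orth}, the Gram matrix of the tensors $u_i^{\otimes(l-j)}$ has norm at most $C+np^{-1/3}$. Thus
\[
|\cA_j^\circ\otimes_j\cA_l|^2\le(C+np^{-1/3})\max_ib_{il}^2\,|Q_jb_j|^2\to0 .
\]
Finally, $\langle\cA_j^\circ,\cA_j\rangle=|\cA_j^\circ|^2=b_j^\top Q_jb_j\to h_j^2$.

\emph{Step 4: an independent normal component.} We use integration by parts, as in the Malliavin--Stein method \cite{NP}. Define
\[
F'=\sum_{k<j\le J}I_j(\cA_j^\circ),\quad F''=F_J-F',\quad
\mathcal D=\sum_{k<j\le J}j^{-1}\nabla I_j(\cA_j^\circ),\quad w_J=\sum_{k<j\le J}h_j^2 .
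\]
Expand $\mathcal D\cdot\nabla F'$ and $\mathcal D\cdot\nabla F_J$ by (F4). Step 3 covers every term, and shows that both converge to $w_J$ in $L_2$. Hence $\mathcal D\cdot\nabla F''\to0$ in $L_2$. Fix $t$ and put $\chi(s)=\Ex e^{\mathrm isF'+\mathrm itF''}$. By (F4), uniformly for $|s|\le|t|$,
\[
\chi'(s)=-\Ex\big[(s\,\mathcal D\cdot\nabla F'+t\,\mathcal D\cdot\nabla F'')e^{\mathrm isF'+\mathrm itF''}\big]=-sw_J\chi(s)+o(1).
\]
Integrating from $0$ to $t$ and using \eqref{eq:xi}, we obtain
\[
\Ex e^{\mathrm it(F_J+\xi)}=e^{-t^2(\bar v+w_J)/2}\,\Ex e^{\mathrm itF''}+o(1).
\]
The sequence $F''$ is bounded in $L_2$. Every limit law of $F_J+\xi$ is therefore the convolution of $N(0,\bar v+w_J)$ with a probability law. Translating a centered normal variable cannot increase the probability of a symmetric interval. Together with \eqref{eq:tail}, this gives, for every $\varepsilon>0$,
\[
\limsup P(|U|\le c)\le P\{(\bar v+w_J)^{1/2}|Z|\le c+\varepsilon\}+2\varepsilon^{-2}\sum_{j>J}h_j^2 .
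\]
Letting $J\to\infty$ and then $\varepsilon\to0$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Write $f=g+r$ with $g=\sum_{|A|\le k}f_A$, so that $\|r\|^2=W_{>k}(f)$. Assign each set of size at most $k$ to one superset of size $k$. This writes $g=\sum_{|A|=k}\tilde g_A$, where the $\tilde g_A$ are orthogonal and $\tilde g_A$ depends only on the covariates in $A$. Every $k$-way margin has probability at least $q^k$. Hence $g=w\cdot\psi$ with
\[
|w|^2\le\binom pkq^{-k}\sum_A\|\tilde g_A\|^2\le N_k\|f\|^2 .
\]
By \eqref{eq:ridge}, $\sigma_n(g)\le C\|f\|(N_k\log n/n)^{1/2}$.

Let $\mathcal F_i$ be generated by the profiles, assignments and responses of the first $i$ patients. Given $\mathcal F_{i-1}$, the variable $\Lambda_i$ is a sum of functions of $k$ coordinates of $x_i$, and so is orthogonal to $r(x_i)$. Therefore
\[
d_i:=\Ex[\epsilon_ir(x_i)\mid\mathcal F_{i-1}]=\Ex\big[(\gamma\Lambda_i-[\gamma\Lambda_i])\,r(x_i)\mid\mathcal F_{i-1}\big].
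\]
We have $|d_i|\le\|r\|$. Since $|\Lambda_i|\le n$, Lemma \ref{lem:walk} and the Cauchy--Schwarz inequality give $\Ex d_i^2\le2\|r\|^2/n^2$. The martingale $\sum\{\epsilon_ir(x_i)-d_i\}$ has second moment $n\|r\|^2-\sum\Ex d_i^2$. It follows that $|\sigma_n(r)-\|r\||\le C\|r\|/\sqrt n$, which proves \eqref{eq:finite}.

Now let $N_k\log n=o(n)$. Taking $f=1$ gives $D_n=o_P(\sqrt n)$. Taking $f=\nu-\Ex Y$ gives
\[
\sum_i\epsilon_i(y_i-\Ex Y)=\sum_i\big[\epsilon_i\{y_i-\Ex Y-g(x_i)\}-d_i\big]+o_P(\sqrt n).
\]
The summands on the right are martingale differences with conditional variances $\Ex[\var(Y|X)]+W_{>k}(\nu)-d_i^2$. They satisfy the Lindeberg condition, because $\Ex Y^4=O(1)$, $d_i=O(1)$ and $\sup|g|\le|w|=o(\sqrt n)$. The martingale central limit theorem therefore applies. Since also $\sum(y_i-\Ex Y)=O_P(\sqrt n)$, we have $\bar y_t-\Ex Y\Pcon0$ and $U=n^{-1/2}\sum\epsilon_i(y_i-\Ex Y)+o_P(1)$. Lemma \ref{lem:reduce} yields \eqref{eq:clt}.

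If $k<\kappa$, then $N_k\log n=o(n)$. The last assertion follows from \eqref{eq:clt}, Lemma \ref{lem:anova}(b) and bounded convergence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:threshold}}]
Let $\log p=o(\log n)$. The choice \eqref{eq:k} has $N_k\le(p/q)^k\le\sqrt n$, and the second term of the minimum tends to infinity. Since $W_{>p}=0$, Lemma \ref{lem:anova}(a) gives $W_{>k}(\nu)\to0$. Then \eqref{eq:clt} reduces to \eqref{eq:strat}.

Otherwise, $p\ge n^a$ along a subsequence for some $a>0$. Use \eqref{eq:prior} on the first $\lceil n^a\rceil$ covariates and set the other coefficients to zero. If \eqref{eq:strat} held along all bounded sequences, Lemma \ref{lem:anova}(b) and bounded convergence would give $P(|S|>1)\to2\Phi(-1/s_\infty)$, where $s_\infty^2=\bar v/\{\phi V(h_0)\}$. As $h$ is not a polynomial, $s_k>s_\infty$ for every $k$. This contradicts Theorem \ref{thm:lower}, whose proof applies along subsequences.
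\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:orbit}}]
Expand $\nu$ in the monomials $x^A=\prod_{j\in A}x_j$. Averaging over sign changes removes the cross terms in $\{\sum\epsilon_i\nu(x_i)\}^2$. Averaging also over permutations leaves
\[
\sum_jW_j(\nu)\binom pj^{-1}\sum_{|A|=j}\Big(\sum_i\epsilon_ix_i^A\Big)^2
\ge\sum_{k<j\le J}W_j(\nu)\,\epsilon^\top Q_j\epsilon
\ge n\sum_{k<j\le J}W_j(\nu)(1-\|Q_j-I\|)
\]
for any fixed $J$. Take expectations, and apply Lemma \ref{lem:gram} and the bound $W_{>J}(\nu)\le C/(J+1)$. Then let $J\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:poisson}}]
Choose $\mu$ and $\tau$ with $\lambda'=e^{\mu+\tau^2/2}\in(\lambda/2,\lambda)$ and $\tau^2<\log(1+\omega)$. Then $h_j^2=\lambda'^2\tau^{2j}/j!$. By Lemma \ref{lem:anova}(b), the coefficients \eqref{eq:prior} belong to $\Theta_n$ with probability tending to one. For the Poisson and exponential models, respectively,
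\[
s_k^2=1+\lambda'\sum_{j>k}\frac{\tau^{2j}}{j!}\qquad\text{and}\qquad s_k^2=e^{\tau^2}+\sum_{j>k}\frac{\tau^{2j}}{j!}.
\]
Theorem \ref{thm:lower} gives the lower bounds as $\lambda'\uparrow\lambda$ and $\tau^2\uparrow\log(1+\omega)$.

For the upper bounds, take any parameter in $\Theta_n$. Write $\nu=\Ex Y\prod_j\{1+r_j(X_j)\}$ with $\Ex r_j=0$, and put $v_j=\|r_j\|^2$. Then $\ell:=\sum_j\log(1+v_j)\le\log(1+\omega)$. Let $\Pi_j$ be independent Poisson variables with means $\log(1+v_j)$, so that $P(\Pi_j\ge1)=v_j/(1+v_j)$. We obtain
\[
\frac{W_{>k}(\nu)}{(\Ex Y)^2}=\sum_{|A|>k}\prod_{j\in A}v_j
=e^\ell P\big(\#\{j:\Pi_j\ge1\}>k\big)\le e^\ell P\Big(\sum_j\Pi_j>k\Big)=\sum_{j>k}\frac{\ell^j}{j!}\le R_k .
\]
The variance ratio in \eqref{eq:clt} is thus at most $1+\lambda R_k$, or $1+\omega+R_k$, respectively. Furthermore, $r_j^2\le\omega/q$ and $\sum v_j\le\omega$, so $\Ex\nu^4\le\lambda^4\prod_j(1+Cv_j)\le C$. Every sequence in $\Theta_n$ is therefore regular. Apply Theorem \ref{thm:upper} to a sequence that approaches the supremum.
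\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:logistic}}]
Put $t=p/\log n$ and $\ell=\log n/\log t$. We may assume that $t$ exceeds a large constant depending on $q$. Then $1\le\ell\le\log n$.

For the upper bound, use $M_k$ with $k=\lfloor\ell/6\rfloor$. The function $s\mapsto s\log\{ep/(qs)\}$ increases on $(0,p]$, and $p/\ell=t\log t$. Hence
\[
\log N_k\le\frac\ell6\log\frac{6e\,t\log t}q\le\frac\ell2\log t=\frac12\log n .
\]
By \eqref{eq:finite} and Lemma \ref{lem:anova}(c), $\sigma_n^2(\nu)\le2(6/\ell)^{1/2}+Cn^{-1/2}\log n\le C\ell^{-1/2}$.

For the lower bound we average over half-spaces, a standard device in discrepancy theory \cite{Alex}. Use \eqref{eq:prior} with $\mu=0$ and let $\tau\to\infty$. Then $\nu(x_i)$ tends to the indicator of $G\cdot u_i>0$. The product of two such indicators has mean $1/4+(2\pi)^{-1}\arcsin\rho_{il}$. Every design therefore satisfies
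\[
\sup_{\mu,\beta}\sigma_n^2(\nu)\ge\frac1{2\pi n}\Ex\sum_{j\ \mathrm{odd}}\alpha_j\sum_{i,l}\epsilon_i\epsilon_l\rho_{il}^j,
\]
where $\alpha_j\ge cj^{-3/2}$ are the Taylor coefficients of $\arcsin$. Each inner sum is nonnegative. By Hoeffding's inequality and $|u_i|^2\ge q$, with probability at least $1-1/n$,
\[
\max_{i\ne l}|\rho_{il}|\le q^{-2}\sqrt{6/t}\le t^{-1/4}.
\]
On this event, $|\rho_{il}|^j\le n^{-2}$ for $i\ne l$ and $j\ge8\ell$. The corresponding inner sums are then at least $n-1$ for all assignments. Summing $\alpha_j$ over odd $j\ge8\ell$ gives the bound $c\ell^{-1/2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:dependent}}]
(i) Polynomials are dense in the Gaussian-weighted supremum norm, by the classical weighted form of the Weierstrass theorem. Given $\varepsilon>0$, there is thus a polynomial $Q$, of some degree $J$, with $|h(t)-Q(t)|\le\varepsilon e^{t^2/(2B)}$ for all $t$. Then $\|\nu-Q(\eta)\|\le\sqrt2\,\varepsilon$.

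The function $Q(\eta)$ is a sum of at most $C(p+1)^J$ terms. Each is bounded by $C$ and, for large $n$, depends on at most $\min(J,p)\le k$ covariates. Hence $Q(\eta)=w\cdot\psi$ with $|w|\le C(p+1)^JN_k^{1/2}\le n^{1/4+o(1)}$. By \eqref{eq:ridge}, $\sigma_n(\nu)\to0$, and likewise $\sigma_n(1)\to0$. Consequently,
\[
\sum_i\epsilon_i(y_i-\Ex Y)=\sum_i\epsilon_i\{y_i-\nu(x_i)\}+o_P(\sqrt n).
\]
The parameter sequence is regular, by the argument of Lemma \ref{lem:anova}(a). The martingale central limit theorem and Lemma \ref{lem:reduce} give \eqref{eq:strat}, as in the proof of Theorem \ref{thm:upper}.

(ii) We use the fact that a parity agrees on most inputs with the sign of a polynomial of low degree \cite{ABFR}. A similar idea underlies hardness results for learning half-spaces \cite{Daniely}. Let $m=\lceil3\log_2n\rceil$ and $d=\lceil\sqrt{m\log m}\rceil$. Let $\zeta$ be uniform on $\{-1,1\}^m$, and take as covariates the products $\zeta^A$ with $1\le|A|\le d$. They are uniform and pairwise independent. Their number satisfies $2^d-1\le p\le(m+1)^d$, as required. Every polynomial of degree at most $d$ in $\zeta$ is a linear predictor.

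Fix any $A\subseteq\{1,\dots,m\}$ and put $s=\sum_{j\in A}\zeta_j$. Consider $\prod_a(s-a)$, taken over the integers $a$ with $|a|<d$ and $a\not\equiv|A|\pmod2$. This polynomial has degree at most $d$ and never vanishes at an attainable value of $s$. Its sign alternates over the attainable values in $[-d,d]$, as does $\zeta^A$. Multiply it by $\pm1$ so that the two signs agree there, and let $g_A$ be the indicator that it is positive. Since $P(|s|>d)\le2m^{-1/2}$,
\[
\Ex[g_A(\zeta)\zeta^A]\ge\tfrac12-2m^{-1/2}.
\]

For each $\zeta'\in\{-1,1\}^m$, the function $g_A(\zeta'\zeta)$, with coordinatewise multiplication, is a pointwise limit of logistic means. Let $\zeta_{(i)}$ be the vector of patient $i$. By Parseval's identity, for large $n$,
\[
2^{-m}\sum_{\zeta'}\Big\{\sum_i\epsilon_ig_A(\zeta'\zeta_{(i)})\Big\}^2\ge\big(\tfrac12-2m^{-1/2}\big)^2\Big(\sum_i\epsilon_i\zeta_{(i)}^A\Big)^2 .
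\]
With probability at least $1-1/n$ the vectors $\zeta_{(i)}$ are distinct. In that case the average of $(\sum_i\epsilon_i\zeta_{(i)}^A)^2$ over all $A$ equals $n$, for every assignment. Thus $\mathcal R_n\ge1/4-o(1)$. A random split into halves gives the matching upper bound.
\end{proof}

\end{document}
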